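# When evidence accumulation finds the true clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidence accumulation runs $k$-means many times from random seeds and links two points if they share a cell in enough runs. We ask whether this method is consistent when every run is continued to convergence. For generic densities with at least two separated clusters, in any dimension, we prove that it recovers the true partition exactly, including the number of clusters. With a single cluster it can fail completely: on the line, almost all runs may return the same $k$ spurious clusters. Randomizing $k$ removes this failure.

## 1 Introduction

Evidence accumulation (Fred, 2001; Fred and Jain, 2002, 2005) is a standard way to combine clusterings. One runs $k$-means repeatedly with too many centers, records how often each pair of points shares a cell, and applies single linkage to these frequencies. The method is meant to find clusters of any shape, as well as their number. The reasoning is that every run respects the gaps between clusters, while cuts through a cluster vary from run to run and are outvoted.

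To our knowledge it has remained open whether this reasoning is correct, even for clusters separated by empty space. Topchy et al. (2004) assume that the base partitions are distributed around the true one. Zhang et al. (2025) show that an empirical consensus approaches its population version, which need not be the true partition. Lipor et al. (2021) prove recovery for ensembles of $K$-subspaces, but for runs that perform no iterations. The difficulty is that iterating can erase the randomness of the seeds.

Our answer rests on one piece of randomness that survives: the number of seeds that fall into each cluster. We show that, for a generic density, no point lies on the cell boundaries of $k$-means solutions of more than $d$ different sizes. Here $d$ is the dimension, and sizes up to $d$ are left aside. Two neighboring data points can therefore be separated only by runs whose seed count takes one of $d$ values. This holds whichever local optimum a run selects.

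Let $\pi$ be the largest probability of any single value of a seed count. We obtain the following results.

- Evidence accumulation is consistent at every voting threshold between $0$ and $1-d\pi$, up to margins that are exponentially small in $k$ (Theorem 10). With at least two clusters, $\pi=O(k^{-1/2})$. If $k$ is drawn from a wide range, $\pi$ is also small for one cluster.
- On the line, the upper limit $1-\pi$ is asymptotically sharp (Theorem 12). For one cluster and fixed $k$ we have $\pi=1$, and on any smooth increasing density with positive slope the method reports $k$ clusters almost unanimously.

These results let the sample size grow while $k$ stays bounded. "Generic" refers to an open and dense set of densities.

The seed counts were studied by Bubeck, Meilă and von Luxburg (2009), who proved that they are preserved for certain mixtures of two Gaussians on the line, with two or three centers. Proposition 2 is a version of this property for compact clusters and many centers. Our main technical result is the statement about cell boundaries, Theorem 4.

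## 2 Notation and assumptions

The data $X_1,\dots,X_n\in\mathbb R^d$ are drawn independently from a distribution $P$ with density $f$.

**Assumption 1.** The support of $P$ is a union of $K\ge1$ disjoint compact sets $C_1,\dots,C_K$, the *clusters*. Each cluster is semialgebraic, has a connected interior, and is the closure of that interior. The density is positive and continuous on each cluster.

Semialgebraic means described by finitely many polynomial inequalities. Rings, half moons and nonconvex polygons are examples. The *true partition* groups the data by cluster.

A *codebook* of size $m$ is a vector $c=(c_1,\dots,c_m)$ of distinct points, called centers. We write $V_i(c)$ for the closed Voronoi cell of $c_i$ and $H_{ij}(c)$ for the hyperplane bisecting $c_i$ and $c_j$. A codebook is a *fixed point* of a measure if the support can be partitioned into sets $D_i\subset V_i(c)$ of positive mass and with mean $c_i$.

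Let $\nu$ be a distribution on $\{k_{\min},\dots,k_{\max}\}$, possibly a point mass. One *run* is the following procedure.

1. Draw $k$ from $\nu$. Choose $k$ distinct data points uniformly as initial centers, the *seeds*.
2. Assign every data point to its nearest center.
3. Move each center with a nonempty cell to the mean of that cell. Then move the remaining centers, one at a time, to the nearest data point that carries no center.
4. Repeat steps 2 and 3 until no center moves.

Ties are broken by index. The *cost* $\frac1n\sum_t\min_i|X_t-c_i|^2$ decreases strictly whenever a center moves, and there are finitely many states. For $n>k_{\max}$ the run therefore ends at a fixed point of the data of size $k$.

Given $B$ independent runs, let $A(x,x')$ be the fraction in which the data points $x,x'$ end in the same cell. The *output at threshold* $\theta\in(0,1)$ consists of the connected components of the graph with edges $\{A\ge\theta\}$. Majority voting is the case $\theta=1/2$. The *longest-lived partition* is the output that occurs on the longest interval of thresholds.

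The quantity that governs our results is

$$\pi=\max_{a,m}\ \sum_k\nu(k)\,\Pr\big[\mathrm{Bin}(k,P(C_a))=m\big].$$

For $K\ge2$ we have $\pi=O(k_{\min}^{-1/2})$. For $K=1$ we have $\pi=\max_k\nu(k)$.

Almost surely the data points are distinct and their empirical measure on each cluster converges weakly to $f\,dx$. We fix such a data sequence, so probabilities refer to the runs. Limits of these probabilities carry over to random data by dominated convergence.

**Lemma 1 (Means stay away from bisectors).** *Let $\mu_n\to f\,dx$ weakly on a cluster. For every $p>0$ there is $g>0$ such that, for large $n$, every set of $\mu_n$-mass at least $p$ that lies on one side of a hyperplane has its mean at distance at least $g$ from that hyperplane.*

*Proof.* Weak convergence to a measure with a density is uniform over convex sets (Ranga Rao, 1962). So for small $g$ and large $n$, every slab of width $2g$ has mass at most $p/2$. At least half the mass of the set is then at distance $2g$ or more from the hyperplane. ∎

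## 3 The seed counts are preserved

Call a run *good* if every cluster receives more than $d$ seeds, and the centers seeded in each cluster evolve exactly as they would on the data of that cluster alone, with the same cells of data points.

**Proposition 2 (Most runs are good).** *There are $N,\gamma>0$, depending only on the clusters and on $\min f$, such that for large $n$ a run is good with probability at least $1-\eta$, where*
$$\eta=Ne^{-\gamma k_{\min}}.$$

*Proof.* Let $6\rho$ be the smallest distance between two clusters, and put $\rho=1$ if $K=1$. By a finite covering argument there is $\beta>0$ such that, for large $n$, every ball of radius $\rho/2$ centered in the support contains at least $\beta n$ data points.

Choose $\varepsilon<\rho$ so that $\varepsilon^2<\beta\rho^2/4$ and no cluster can be covered by $d$ balls of radius $\varepsilon$. Cover the support by $N$ open balls of radius $\varepsilon/2$ centered in it. For some $\gamma>0$ and large $n$, each contains at least $\gamma n$ data points. With probability at least $1-\eta$, each contains a seed.

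On this event every cluster has more than $d$ seeds, and the cost is at most $\varepsilon^2$ throughout the run. A data point farther than $\rho$ from all centers would force a cost of at least $\beta\rho^2/4$. Hence every data point is always within $\rho$ of its center.

We show by induction that a center seeded in $C_a$ stays within $2\rho$ of $C_a$. If this holds at some step, the points of its cell are within $3\rho$ of $C_a$, so they belong to $C_a$. If the cell is nonempty, its mean is within $2\rho$ of each of its points. If the cell is empty, there is a free data point within $5\rho/2$ of the center, because $\beta n>k_{\max}$. All other clusters are at distance at least $4\rho$, so the center moves to a point of $C_a$. Thus different clusters never interact. ∎

For convex clusters the rule for empty cells is not needed.

**Proposition 3 (No empty cells in a convex cluster).** *Let $C$ be a convex cluster, and fix $m$ and $s_0>0$. For large $n$, the iteration on the data in $C$, started from any $m$ centers in $C$ at mutual distances at least $s_0$, never has an empty cell.*

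*Proof.* By convexity all centers stay in $C$. We use two facts.

(a) *For each $s>0$ there is $g(s)\in(0,s]$ such that, for large $n$, an $s$-separated codebook has no empty cell and its successor is $g(s)$-separated.* Each cell contains the open ball of radius $s/2$ around its center, so its mass is bounded below. By Lemma 1, the new centers are bounded away from the old bisectors that separate them.

(b) *There are $s_*,\kappa>0$ such that, for large $n$, a step from a codebook that is not $s_*$-separated lowers the cost by at least $\kappa$.* Otherwise there is a convergent sequence of codebooks, with $n\to\infty$, whose decrease in cost tends to zero and in which several centers tend to the same $z\in C$. Together their cells contain a fixed neighborhood of $z$. Along a subsequence one of them, say cell $i$, has mass bounded below. Let $c_j$ be another center tending to $z$. The distance from $c_i$ to $H_{ij}$ tends to zero, while by Lemma 1 the mean of cell $i$ stays away from $H_{ij}$. The decrease in cost is at least the mass of the cell times the squared displacement of $c_i$, a contradiction.

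By (b), at most $R=\lceil\operatorname{diam}(C)^2/\kappa\rceil$ steps start from a codebook that is not $s_*$-separated. Put $s_1=\min(s_0,s_*)$ and $s_{t+1}=g(s_t)$, and take $n$ so large that (a) holds for $s_1,\dots,s_{R+2}$. From an $s_1$-separated codebook the run then reaches another one within $R+1$ steps, without an empty cell. ∎

The seeds are $s_0$-separated with limiting probability close to one when $s_0$ is small. For convex clusters, our theorems therefore hold under any treatment of empty cells.

## 4 The geometry of the fixed points

In this section $C$ is one cluster, $\Omega$ is its interior, and $f$ is any positive continuous function on $C$. A codebook is *admissible* if the interior of every cell meets $\Omega$. Put

$$G(c;f)=\Big(\int_{V_i(c)\cap C}(c_i-x)f(x)\,dx\Big)_{i=1,\dots,m}\in\mathbb R^{md}.$$

An admissible codebook is *stationary* if $G(c;f)=0$. These are the fixed points of $f\,dx$. The *wall* of $c$ is the set of points of $C$ with at least two nearest centers.

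In a nonconvex cluster, a center can lie outside $C$ and have a cell that barely touches $C$. We call $z\notin\{c_1,\dots,c_m\}$ a *ghost* of $c$ if

$$|y-z|\ge\operatorname{dist}(y,c)\qquad\text{for all }y\in C \tag{1}$$

and $z$ lies in the convex hull of the points $y\in C$ at which equality holds. If $C$ is convex there are no ghosts, as one sees by taking $y=z$.

**Theorem 4 (Walls in general position).** *For every $k$ there is a set $\mathcal G_k$ of positive continuous functions on $C$, open in the supremum norm and invariant under positive scaling, whose members have the following properties.*

1. *No stationary codebook of size at most $k$ has a ghost.*
2. *No point of $C$ lies on the walls of stationary codebooks of $d+1$ different sizes in $\{d+1,\dots,k\}$.*

*For every $f$ and every integer $r\ge0$, the set $\mathcal G_k$ contains functions $f+\psi$ with $\|\psi\|_{C^r}$ arbitrarily small.*

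We call $P$ *$k$-generic* if its density on each cluster belongs to the corresponding set $\mathcal G_k$. By Baire's theorem, the densities that are $k$-generic for all $k$ are still dense.

The proof has five steps. Ghosts are the only way for fixed points to degenerate (Section 4.1), and few codebooks have one (Section 4.2). After a perturbation there are finitely many stationary codebooks, and they move smoothly with $f$ (Section 4.3). The central step shows that two of different sizes cannot keep a piece of wall in common (Section 4.4). They can then be moved independently, which gives the theorem (Section 4.5).

We repeatedly use the fact that every nonempty open set carries a smooth, compactly supported, signed function with any prescribed integral and first moment. We call such a function a *bump*.

### 4.1 Step 1. Limits of fixed points

**Lemma 5.** *Let $\mu_n\to f\,dx$ weakly on $C$, and let $c^n$ be fixed points of $\mu_n$ of size $m$ with $c^n\to c^*$. Then either $c^*$ is a stationary codebook of size $m$, or some stationary codebook of smaller size has a ghost.*

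*Proof.* For each distinct entry $z$ of $c^*$, let $U_z$ be its Voronoi cell among the distinct entries. Consider the union of the sets $D_i^n$ with $c_i^*=z$. On $C$, its indicator converges to that of $U_z$, locally uniformly outside a null set. Its mass and first moment therefore converge to those of $U_z$.

Suppose that $U_z$ has positive mass. Then its mean is $z$. Moreover, $z$ occurs only once in $c^*$. Otherwise, along a subsequence, there are $i\ne j$ with $c_i^n,c_j^n\to z$ and $\mu_n(D_i^n)$ bounded below. The mean $c_i^n$ is at distance $|c_i^n-c_j^n|/2\to0$ from $H_{ij}(c^n)$, which contradicts Lemma 1.

The entries whose cells have positive mass thus form a stationary codebook $\bar c$, since deleting the other entries changes their cells only by null subsets of $C$. If nothing was deleted we are done.

Let $z$ be a deleted entry. The set of $y\in C$ with $|y-z|<\operatorname{dist}(y,\bar c)$ is relatively open and lies in the deleted cells. It is null, hence empty, which gives (1). The sets $D_i^n$ with $c_i^*=z$ accumulate only at points where equality holds in (1), and their means tend to $z$. So $z$ is a ghost of $\bar c$. ∎

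All fixed points have their centers in the convex hull of $C$, so convergent subsequences always exist.

### 4.2 Step 2. Regular codebooks

We use three facts from semialgebraic geometry (van den Dries, 1998). A semialgebraic set with empty interior has a null closure. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a nonempty open set is $C^1$ on some nonempty open subset.

**Lemma 6 (Ghosts are rare).** *The codebooks of size $m$ that have a ghost form a semialgebraic set with empty interior.*

*Proof.* The set is semialgebraic by Carathéodory's theorem and quantifier elimination. If it had an interior point, there would be a $C^1$ choice of ghost $z(c)$ on an open set. Fix $c$ in that set and write $z=z(c)=\sum_a\lambda_ay_a$, a convex combination of points $y_a\in C$ with $|y_a-z|=\operatorname{dist}(y_a,c)$.

Put $c_i(t)=c_i+t(c_i-z)$. If $c_i$ is nearest to $y_a$, then $|y_a-c_i|=|y_a-z|$, and so

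$$\frac{d}{dt}\Big|_{t=0}|y_a-c_i(t)|^2=2\langle c_i-y_a,\,c_i-z\rangle=|c_i-z|^2>0 .$$

Thus $\sum_a\lambda_a\operatorname{dist}(y_a,c(t))^2$ has a positive right derivative at $0$. On the other hand,

$$\sum_a\lambda_a|y_a-z(c(t))|^2=\sum_a\lambda_a|y_a-z|^2+|z(c(t))-z|^2$$

starts at the same value and grows by $O(t^2)$. Hence (1) fails for small $t>0$. ∎

The boundary of $C$ lies in the zero set of a nonzero polynomial $Q$, and this zero set contains only finitely many hyperplanes. Let $Z_m$ be the set of codebooks of size $m$ with at least one of these properties:

- the codebook has a ghost;
- one of its bisectors is contained in $\{Q=0\}$;
- $m>d$ and all its centers lie in a hyperplane.

This set is semialgebraic with empty interior. An admissible codebook is *regular* if it lies outside the closure of $Z_m$. The regular codebooks form an open set of full measure among the admissible ones.

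Put $\sigma_{ij}(y;c)=\frac12(|y-c_j|^2-|y-c_i|^2)$. Its gradient in $c$ is the vector $v_{ij}(y)\in\mathbb R^{md}$ with block $i$ equal to $y-c_i$, block $j$ equal to $c_j-y$, and all other blocks zero.

The map $G$ is locally Lipschitz in $c$. At regular codebooks it is $C^1$, with derivative

$$J=M-S,\qquad M=\operatorname{diag}(p_iI_d),\qquad S=\sum_{i<j}\int_{V_i\cap V_j\cap C}\frac{v_{ij}(y)\,v_{ij}(y)^\top}{|c_i-c_j|}\,f(y)\,dy. \tag{2}$$

Here $p_i=\int_{V_i\cap C}f$, and $dy$ is $(d-1)$-dimensional measure.

For continuous, compactly supported functions on $\mathbb R^d$, (2) is the classical second derivative of the $k$-means cost (Pollard, 1982, Lemma C). A displacement $\xi$ of the centers moves the bisector at $y$ by $\langle v_{ij}(y),\xi\rangle/|c_i-c_j|$, and each unit of mass passing from cell $j$ to cell $i$ adds $-v_{ij}(y)$ to $G$.

To obtain (2) for $f1_C$, approximate it boundedly and pointwise by such functions and integrate the formula along segments. At a regular codebook every bisector meets $\partial C$ in a set of $(d-1)$-dimensional measure zero. Dominated convergence then shows that $J$ is continuous in $(c,f)$. Since $G$ is linear in $f$, it is jointly $C^1$ for the supremum norm.

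### 4.3 Step 3. Finitely many stationary codebooks

Call $f$ *nondegenerate* if every stationary codebook of size at most $k$ is regular and has invertible $J$. We define $\mathcal G_k$ as the set of nondegenerate functions with property 2 of the theorem. Property 1 and invariance under scaling are then immediate.

Let $U$ be an arbitrarily small open $C^r$-ball of perturbations of the given function, all positive on $C$. We must show that $U$ meets $\mathcal G_k$.

**Lemma 7.** *The set $U$ contains a nondegenerate function. Every nondegenerate function has a neighborhood in the supremum norm in which all functions are nondegenerate and the stationary codebooks of size at most $k$ form finitely many $C^1$ branches $f\mapsto c(f)$.*

*Proof.* Let $c^0$ be admissible of size $m$. Choose bumps $\psi_1,\dots,\psi_{md}$ inside its cells so that the matrix $L(c)$ with columns $G(c;\psi_l)$ is the identity at $c^0$. It stays invertible near a small closed ball $E$ of admissible codebooks around $c^0$. For any $f\in U$ and $u\in\mathbb R^{md}$,

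$$G\Big(c;f+\sum_lu_l\psi_l\Big)=L(c)\big(u-\alpha(c)\big),\qquad \alpha(c)=-L(c)^{-1}G(c;f).$$

The map $\alpha$ is Lipschitz, so it sends the irregular codebooks in $E$ to a null set. On regular codebooks it is a $C^1$ map between spaces of equal dimension, so its critical values are null by Sard's theorem. For almost every $u$, all stationary codebooks in $E$ are therefore regular and have invertible $J=-L\,D\alpha$.

The functions with this property are thus dense in $U$. They form an open set because $E$ is compact. Countably many balls $E$ cover all admissible codebooks of size at most $k$, and Baire's theorem gives the first claim.

Now let $f$ be nondegenerate. By Lemma 5 its stationary codebooks of each size form a compact set. They are isolated, so there are finitely many. The implicit function theorem continues each to a locally unique $C^1$ branch. Lemma 5, applied to functions converging to $f$, shows that nearby functions have no other stationary codebooks. ∎

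By compactness of $C$, property 2 persists when finitely many codebooks move slightly. Hence $\mathcal G_k$ is open. From now on we replace $U$ by a nonempty open subset on which the branches are defined.

### 4.4 Step 4. Codebooks of different sizes share no face

A pair $\{i,j\}$ is a *face* of $c$ if some point of $\Omega$ has exactly $c_i$ and $c_j$ as its nearest centers. Equivalently, $V_i\cap V_j\cap\Omega$ has positive $(d-1)$-dimensional measure. For other pairs this set is empty or has dimension at most $d-2$. Removing finitely many such sets does not disconnect $\Omega$, so the faces form a connected graph on the cells.

Consider all conditions of the form "a given pair is a face of a given branch" or "two given bisectors of two given branches differ". There are finitely many, and each is open in $f$. Near a function that satisfies the largest number of them, the set of satisfied conditions is constant. We shrink $U$ to such a neighborhood. In particular, two bisectors that coincide somewhere in $U$ now coincide throughout $U$.

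**Lemma 8.** *For $f\in U$, two stationary codebooks of different sizes have no faces with the same bisector.*

*Proof.* Let $c,c'$ have sizes $m>m'$. Call a face of $c$ *shared* if its bisector is that of a face of $c'$. Say that two cells *overlap* if their interiors have a common point in $\Omega$.

*Claim. If cell $i$ of $c$ has a shared face, then no cell of $c'$ overlaps both cell $i$ and another cell of $c$.*

Let $\{i,j\}$ be shared, and suppose that a cell $V'$ of $c'$ overlaps the cells $i$ and $l\ne i$. Fix $y\in H_{ij}(c)$. We construct a perturbation that leaves $c'$ in place and moves $H_{ij}(c)$ off $y$.

First we arrange that

$$v_{ij}(y)^\top J^{-1}v_{il}(y)\ne0, \tag{3}$$

where $J$ belongs to $c$. With $M$ in place of $J$, the left side is

$$\frac{|y-c_i|^2}{p_i}+1_{\{l=j\}}\frac{|y-c_j|^2}{p_j}>0 .$$

Take a smooth, compactly supported function that is uniformly close to $-f$ on $C$. Inside each overlap of a cell of $c$ with a cell of $c'$, add a bump that cancels its integral and first moment over that overlap. Call the result $\psi_0$. The bumps vanish on the wall of $c$.

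For every $t$, adding $t\psi_0$ to $f$ leaves $M$, $G(c;\cdot)$ and $G(c';\cdot)$ unchanged. At $t=1$ the matrix $S$ in (2) is as small as we wish. The polynomial

$$t\mapsto v_{ij}(y)^\top\operatorname{adj}\big(J(c;f+t\psi_0)\big)\,v_{il}(y)$$

is therefore nonzero at $t=1$, and hence at arbitrarily small $t$. For such a $t$ the function $f+t\psi_0$ lies in $U$, and the two branches still pass through $c$ and $c'$. We replace $f$ by it, so that (3) holds.

Next let $\psi_1$ be a sum of two bumps. The first lies in the overlap of $V'$ with cell $i$ and has integral $1$ and first moment $y$. The second lies in the overlap of $V'$ with cell $l$ and has integral $-1$ and first moment $-y$. Then

$$G(c';\psi_1)=0,\qquad G(c;\psi_1)=-v_{il}(y).$$

Along $f+s\psi_1$ the branch through $c'$ is constant, while the branch through $c$ has initial velocity $J^{-1}v_{il}(y)$. By (3), $\sigma_{ij}(y;c)$ has a nonzero derivative in $s$. But $H_{ij}(c)$ must remain equal to a bisector of $c'$, and so must continue to contain $y$. This proves the claim.

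Suppose now that cell $i$ has a shared face, and let $\{i,l\}$ be any of its faces. By the claim, a point of $\Omega$ whose nearest centers are exactly $c_i$ and $c_l$ cannot be interior to a cell of $c'$. These points have positive measure in $H_{il}(c)$ and lie on the wall of $c'$. Hence $\{i,l\}$ is shared too.

By connectedness, every cell of $c$ has a shared face. The claim then says that every cell of $c'$ overlaps only one cell of $c$. Every cell of $c$ overlaps some cell of $c'$, so $m\le m'$, a contradiction. ∎

### 4.5 Step 5. Moving the codebooks independently

Take branches $c^{(0)},\dots,c^{(d)}$ of different sizes, all larger than $d$, and any $f\in U$. We claim that the linear map

$$\psi\mapsto\big(G(c^{(0)};\psi),\dots,G(c^{(d)};\psi)\big)$$

on smooth, compactly supported functions is onto.

Let $(\xi^{(0)},\dots,\xi^{(d)})$ be orthogonal to its range. Then $\sum_q\phi_q=0$ almost everywhere on $\Omega$, where

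$$\phi_q(x)=\langle\xi_i^{(q)},\,c_i^{(q)}-x\rangle\qquad\text{for }x\in V_i(c^{(q)}).$$

Let $\{i,j\}$ be a face of $c^{(q)}$. By Lemma 8, some point of $\Omega$ has exactly these two nearest centers and lies on none of the other $d$ walls. Near this point the other functions $\phi_{q'}$ are affine, so $\phi_q$ is affine as well. Its formulas on the cells $i$ and $j$ therefore agree.

By connectedness, all the formulas for $\phi_q$ define the same affine function. This function vanishes at every center of $c^{(q)}$. By regularity these centers do not lie in a hyperplane, so the function is zero and $\xi^{(q)}=0$. This proves the claim.

Each $J$ is invertible, so the map $f\mapsto(c^{(0)}(f),\dots,c^{(d)}(f))$ has a surjective derivative throughout $U$. It is therefore an open map.

Choose one bisector from each of the $d+1$ codebooks. If they have a common point, the determinant of their $(d+1)\times(d+1)$ matrix of affine coefficients vanishes. This determinant is a nonzero polynomial in the centers, so it is nonzero on an open and dense subset of $U$. There are finitely many choices of branches and bisectors. Hence some $f\in U$ has property 2, and Theorem 4 is proved. ∎

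## 5 Consistency of evidence accumulation

Each cluster is compact and connected, and the data become dense in it. We can therefore choose a spanning tree on the data of each cluster so that the longest edge tends to zero.

**Proposition 9 (Few sizes separate two neighbors).** *Let $P$ be $k$-generic. For large $n$, every edge of the tree of $C_a$ has the following property. There are at most $d$ sizes $m\in\{d+1,\dots,k\}$ for which some fixed point of the data in $C_a$ of size $m$ separates its endpoints.*

*Proof.* Otherwise, for infinitely many $n$, some edge is separated by fixed points of $d+1$ different sizes. Pass to a subsequence along which the cluster, the sizes and the indices of the cells containing the endpoints are constant. Pass to a further subsequence along which the fixed points converge and both endpoints tend to some $y\in C_a$.

By Lemma 5 and property 1 of Theorem 4, the limits are stationary codebooks of the same sizes. In each of them $y$ has two nearest centers. This contradicts property 2. ∎

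**Theorem 10 (Exact recovery).** *Let $P$ satisfy Assumption 1 and be $k_{\max}$-generic. Let $B\to\infty$ as $n\to\infty$, at any rate.*

1. *If $\eta<\theta<1-\eta-d\pi$, the output at threshold $\theta$ equals the true partition with probability tending to one.*
2. *If $2\eta+d\pi<1/2$, the same holds for the longest-lived partition.*

*Proof.* Fix $t>0$. Given $k$, the number of seeds in $C_a$ converges in distribution to $\mathrm{Bin}(k,P(C_a))$. The runs are independent, and there are finitely many pairs $(a,m)$. By Proposition 2 and Hoeffding's inequality, both of the following hold with probability tending to one:

- at most a fraction $\eta+t$ of the runs are not good;
- for all $a$ and $m$, at most a fraction $\pi+t$ of the runs have exactly $m$ seeds in $C_a$.

Good runs never put points of different clusters in one cell. So $A\le\eta+t$ for all such pairs.

A good run with $m$ seeds in $C_a$ has $m>d$, and it ends at a fixed point of the data in $C_a$ of size $m$. By Proposition 9, it can separate a given tree edge only if $m$ takes one of $d$ values. So on every tree edge,

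$$A\ge1-(\eta+t)-d(\pi+t).$$

The output is the true partition simultaneously for all thresholds strictly between these two bounds. Taking $t$ small gives the first claim. Under the second condition this interval is longer than $1/2$, so no other partition lives as long. ∎

The number of runs need not grow with the sample. For fixed $B$, the same proof bounds the limiting error probability by a quantity exponentially small in $B$.

**Corollary 11 (Two consistent choices of $k$).** *For every $\theta\in(0,1)$ there is $k_0$, depending only on $\theta$, the clusters and $\min f$, such that both conclusions of Theorem 10 hold for $k_{\max}$-generic $P$ in each of the following cases:*

- *$K\ge2$, and all runs use the same $k\ge k_0$;*
- *$K\ge1$, and $k$ is uniform on $\{k_1,\dots,2k_1\}$ for some $k_1\ge k_0$.*

*Proof.* In both cases $\eta$ and $\pi$ tend to zero as $k_0$ grows. ∎

The second case also identifies what the method estimates, namely the components of the support. For a generic density with a single cluster it eventually returns one cluster, however deep the valleys between the modes are.

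## 6 Inconsistency on the line

Theorem 10 uses only the randomness of the seed counts. We now show that on the line this can be essentially all the randomness that survives.

**Theorem 12 (Spurious clusters).** *Let $d=1$, and let $f$ be $C^1$ with $f'>0$ on each cluster. For every $\delta\in(0,1/4)$ there is $k_0$ with the following property. If all runs use the same $k\ge k_0$ and $B\to\infty$, then with probability tending to one as $n\to\infty$:*

1. *The output splits a true cluster at every threshold $\theta\ge1-(1-\delta)\pi$.*
2. *If $K=1$, the output has exactly $k$ parts at every threshold $\theta\in[\delta,1-\delta]$, and so does the longest-lived partition.*

The hypothesis is open in $C^1$, so it includes generic densities. The proof shows that after a few steps a run lies to the right of all fixed points. The iteration preserves order, so it then stops at the greatest one.

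We first work on a single cluster, rescaled to $[0,1]$, with $f$ normalized. Describe a state by its boundaries $0=b_0<b_1<\dots<b_m=1$. Let $\bar x_j$ be the mean of $f$ on $(b_{j-1},b_j]$. One step of the iteration under $f$ is

$$(\Lambda b)_j=\tfrac12(\bar x_j+\bar x_{j+1}),\qquad 0<j<m .$$

Let $\Lambda_n$ be the same map with empirical means, defined when no cell is empty. The mean of an interval is nondecreasing in both endpoints, so both maps preserve the coordinatewise order.

Almost surely no data point lies midway between the means of two disjoint sets of data points. We may therefore ignore ties. The initial state $b^0$ consists of the midpoints between consecutive seeds. We write $\bar b_j$ for the supremum of $b_j^*$ over all fixed points $b^*$ of $\Lambda$.

### 6.1 A run soon lies to the right of all fixed points

**Lemma 13.** *For every $\delta>0$ there are $T$ and $m_0$ such that, for $m\ge m_0$ independent seeds drawn from $f$, with probability greater than $1-\delta$,*
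$$(\Lambda^Tb^0)_j>\bar b_j\qquad\text{for all }0<j<m .$$

*Proof.* Put $\ell_j=b_j-b_{j-1}$, and let $e_j$ be the mean of cell $j$ minus its midpoint. Uniformly over intervals,

$$0\le e_j=O(\ell_j^2),\qquad e_j=\frac{f'(b_j)}{12f(b_j)}\,\ell_j^2+o(\ell_j^2)\quad\text{as }\ell_j\to0 .$$

*The fixed points.* At a fixed point, $b_j-\bar x_j=\bar x_{j+1}-b_j$. This is equivalent to

$$\ell_{j+1}=\ell_j-2(e_j+e_{j+1}). \tag{4}$$

Since $f$ is bounded above and below, $b_j-\bar x_j$ is at least a constant times $\ell_j$. Hence so is $\ell_{j+1}$. Together with (4) this gives $0\le\log(\ell_j/\ell_{j+1})=O(\ell_j)$. The lengths sum to one, so all of them have order $1/m$. Now (4) yields

$$\log\frac{\ell_{j+1}}{\ell_j}=-\frac{f'(b_j)}{3f(b_j)}\,\ell_j+o(\ell_j).$$

Summing shows that $\ell_jf(b_j)^{1/3}$ is independent of $j$ up to a factor $1+o(1)$.

Let $\tilde F$ be the distribution function with density proportional to $f^{1/3}$, and put $h_j=\min(j,m-j)$. Each cell has $\tilde F$-mass $(1+o(1))/m$. Summing from the nearer endpoint gives, uniformly over $j$ and over all fixed points,

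$$b_j^*=\tilde F^{-1}(j/m)+o(h_j/m). \tag{5}$$

*The seeds.* Let $F$ be the distribution function of $f$. The ratio $F'/\tilde F'$ is strictly increasing. Hence $F<\tilde F$ on $(0,1)$, and their derivatives differ at both endpoints. So for some $\kappa>0$,

$$F^{-1}(u)-\tilde F^{-1}(u)\ge3\kappa\min(u,1-u).$$

The $j$-th smallest seed can be written as $F^{-1}(\Gamma_j/\Gamma_{m+1})$, where the $\Gamma_j$ are partial sums of independent standard exponential variables. Apply the strong law of large numbers to the sums from both ends, and use that $F^{-1}$ is Lipschitz. This gives a constant $R$ such that, for large $m$ and with probability greater than $1-\delta$,

$$b_j^0\ge F^{-1}(j/m)-\frac{\kappa h_j+R}{m}\qquad\text{for all }0<j<m.$$

With (5) we obtain, for every fixed point,

$$m\,(b_j^0-b_j^*)\ge\kappa h_j-R. \tag{6}$$

*The first $T$ steps.* Let $(Lu)_j=(u_{j-1}+2u_j+u_{j+1})/4$, with both endpoint values held fixed. Then $(\Lambda b)_j=(Lb)_j+(e_j+e_{j+1})/2$. It follows that

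$$\Lambda^Tb^0\ge L^Tb^0,\qquad b^*\le L^Tb^*+O(T/m^2).$$

The operator $L$ is the transition operator of a lazy random walk absorbed at $0$ and $m$. By the reflection principle, the walk started at $j$ survives $T$ steps with probability $O(h_j/\sqrt T)$.

Also $(L^Th)_j\ge h_j/2$ when $m$ is large compared with $T$. Indeed $(L^Th)_j=h_j$ if $|j-m/2|>T+1$, and $(L^Th)_j\ge h_j-T$ always. Therefore (6) gives

$$m\,(\Lambda^Tb^0-b^*)_j\ \ge\ \Big(\frac\kappa2-O\big(R/\sqrt T\big)\Big)h_j-O(T/m).$$

Choose $T$ large and then $m_0$ large. The right side is then at least $\kappa/8$ for all $0<j<m$ and all fixed points. ∎

### 6.2 Almost all runs return the same partition

**Lemma 14.** *Fix $\delta>0$ and $m\ge m_0$. There are partitions $\Pi_n$ of the data into $m$ intervals, depending only on the data and on $m$, such that for large $n$ a run with $m$ seeds returns $\Pi_n$ with probability at least $1-\delta$.*

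*Proof.* The vectors of distinct seeds that satisfy the conclusion of Lemma 13 form an open set. Choose a compact subset $E$ whose interior has probability greater than $1-\delta$. By weak convergence, for large $n$ the seeds drawn from the data lie in $E$ with probability at least $1-\delta$.

For large $n$, runs started in $E$ have no empty cell by Proposition 3, so they iterate $\Lambda_n$. Empirical means converge uniformly over intervals whose length is bounded below. Hence $\Lambda_n^Tb^0\to\Lambda^Tb^0$ uniformly on $E$.

An interval has no ghosts. By Lemma 5, the fixed points of $\Lambda_n$ therefore approach the set of fixed points of $\Lambda$. So for large $n$ and all seeds in $E$, the state $\Lambda_n^Tb^0$ dominates every fixed point of $\Lambda_n$.

By monotonicity all later states do so too. The final state is itself a fixed point, so it is the greatest fixed point of $\Lambda_n$. Let $\Pi_n$ be its partition. ∎

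*Proof of Theorem 12.* Choose $a$ and $m$ that attain $\pi$. Then $m$ is a binomial mode, so $m\to\infty$ with $k$. Since $\pi\ge1/(k+1)$, we also have $\eta\le\delta\pi/4$ for large $k$.

Given that $m$ seeds fall in $C_a$, they are a uniform sample of its data. Apply Lemma 14 to $C_a$ with $\delta/4$ in place of $\delta$. As $n\to\infty$, the probability that a run is good and induces $\Pi_n$ on $C_a$ has lower limit at least

$$(1-\delta/4)\pi-\eta\ge(1-\delta/2)\pi .$$

With probability tending to one, more than a fraction $(1-\delta)\pi$ of the runs are of this kind.

Fix a gap between two consecutive parts of $\Pi_n$. Cells are intervals, so each such run separates all data on the left of the gap from all data on its right. Thus $A<1-(1-\delta)\pi$ for all pairs across the gap, which proves the first claim.

If $K=1$, then $\pi=1$ and $m=k$. We have $A>1-\delta$ within the parts of $\Pi_n$ and $A<\delta$ between them. The output is $\Pi_n$ throughout $[\delta,1-\delta]$, an interval longer than $1/2$. ∎

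## 7 Conclusions and outlook

Evidence accumulation with converged $k$-means runs is not consistent in general. For generic densities it is consistent once the number of centers in each cluster is large and varies enough between runs. With several clusters, random seeding supplies this variation. With one cluster it does not, and the method can be almost unanimous about structure that is absent. This supports drawing $k$ at random, an option already considered by Fred and Jain. Şenbabaoğlu et al. (2014) reported spurious stable clusters in simulations of the related method of Monti et al. (2003), which also resamples the data and is not covered by our theorems.

Several of our tools are classical. Lemma 7 is a parametric transversality argument. Nondegeneracy of Lloyd's iteration on convex domains, of which Proposition 3 is a sample version, was proved by Emelianenko, Ju and Rand (2008). The $f^{1/3}$ law in (5) goes back to Panter and Dite (1951), and greatest fixed points of monotone maps to Tarski (1955). The main new step is Lemma 8, which compares fixed points of different sizes. It makes it unnecessary to know which fixed point a run selects.

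Some cases remain open. Theorem 10 gives no rate in $n$ and does not cover choices such as $k=\sqrt n$. It also excludes nongeneric densities. The uniform density on an interval is one of these, since its midpoint lies on the wall for every even size, and we do not know whether sampling noise is enough to break such coincidences. For nonconvex clusters we rely on empty centers being moved to a nearby data point. Finally, for $d\ge2$ we do not know whether the factor $d$ is needed, or whether a single cluster can be split for arbitrarily large fixed $k$.
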